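# Worst-Case Token Complexity: Nearly Sharp Bounds for Continuous Neural and Hybrid Solvers of High-Contrast PDEs in 3D

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural and hybrid PDE solvers compute the solution near a point from the nearby coefficient and a list of global numbers, such as slice tokens or coarse coefficients. Spectral multiscale methods suggest that this list can stay short at any contrast when the local spectral problems have few small eigenvalues. We prove that in 3D this fails in the worst case for every solver whose list depends continuously on the coefficient.

Consider diffusion in the unit cube with unit source, contrast at most $\eta$, coarse mesh size $H$, and at most two small eigenvalues per coarse element. Let the solver read $k$ coarse layers around each element, with $k+1$ at most a small multiple of $\min(H^{-1},\sqrt\eta)$. Then it needs at least $c\,\eta^{3/2}H^{-3}(k+1)^{-4}$ global numbers to bring the relative energy error below an absolute constant on all such media. The solver may be nonlinear and of any size. If the numbers come from pooling or from nonsingular coarse solves, as in Transolver and Transolver-GMsFEM, a shorter list forces a relative $L_2$ error of at least 50% on some medium.

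For $k$ a large multiple of $\log(\eta/H)$, we construct a continuous solver that attains the bound up to logarithms. For such $k$, a contrast-independent list suffices in 3D if continuity is dropped, and in 2D even with continuity.

## 1 Introduction

Neural operators such as FNO [Li et al., 2020] and Transolver [Wu et al., 2024, Luo et al., 2025] alternate pointwise computations with a limited exchange of global information. The Generalized Multiscale Finite Element Method (GMsFEM) [Efendiev et al., 2013] has a similar structure: local spectral problems handle the fine scales, and a small coarse system couples them. For its constraint energy minimizing variant, the size of that system is governed by the number of small local eigenvalues, not by the contrast [Chung et al., 2018].

Transolver-GMsFEM [Rudikov et al., 2026] joins the two approaches by predicting the local basis functions with a network. It is reported to be far more reliable on unfamiliar media than end-to-end networks. Its error estimate, however, is conditional on the prediction loss for the medium at hand. This leaves the central question open: **can a learned solver inherit the contrast-independent coarse size of a spectral method on all media for which that method works?**

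Several earlier results bear on this question.

Pointwise layers with global averaging are universal on compact sets of inputs [Lanthaler et al., 2023]. The lower bounds of Lanthaler and Stuart [2023] concern general classes of operators rather than a given elliptic equation. Fanaskov et al. [2025] find that predicting a larger subspace than needed improves accuracy.

Heightman et al. [2026] show that a topologically nontrivial ground-state line bundle defeats any continuous model that outputs one state vector. The closest PDE result is due to Ye [2026]. At fixed contrast, linear multiscale spaces with fixed local dimension, support and field of view have order-one worst-case error as $H\to0$. That theorem needs no continuity. It does not treat growing parameters, nonlinear solvers, or the dependence on the contrast.

We answer the question for a class of solvers that contains both end-to-end and hybrid architectures. Our contributions are:

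- **Lower bound in 3D:** For large contrast, a fine enough coarse grid and a fixed field of view, every continuous solver needs order $\eta^{3/2}$ global numbers per coarse element in the worst case. This holds on media with only two small local eigenvalues and for the single source $f=1$.
- **Nearly matching upper bound:** With a logarithmic field of view, $O(\eta^{3/2})$ numbers per element suffice for all media. Up to logarithms, a continuous 3D solver therefore gains nothing from the spectral condition in the worst case.
- **Continuity and dimension are both essential:** With a logarithmic field of view and at most $L$ small eigenvalues per element, $L$ numbers per element suffice for a discontinuous solver. In 2D, $L^2$ suffice for a continuous one.
- **Online enrichment does not remove the obstruction:** A continuous 3D hybrid with nonsingular coarse systems, $M$ basis functions per node and $T\le c/H$ enrichment steps needs $M(T+1)^5\ge c\,\eta^{3/2}$ to be accurate on all these media.

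## 2 Problem Statement and Motivation

Let $\mathcal D=(0,1)^d$ with $d\in\{2,3\}$. For a measurable coefficient with $1\le\kappa\le\eta$, let $u_\kappa$ solve

$$-\nabla\cdot(\kappa\nabla u)=1\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D.\tag{1}$$

In 3D, two conducting networks can be interwoven in a cube without touching. The coefficient inside the cube does not reveal which network is attached to the higher potential outside. One global number could carry this information if the two networks had names that vary continuously with the medium.

We construct an $n$-sphere of interwoven pairs on which the antipodal map exchanges the networks. Each network is uniformly well connected, while the conductance between them is only $O(n^{2/3})$. The exchange therefore affects the solution until $n$ reaches order $\eta^{3/2}$. By the Borsuk–Ulam theorem, $n$ continuous numbers cannot always detect it.

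This use of Borsuk–Ulam goes back to the manifold widths of DeVore et al. [1989]. The new difficulty is that our decoder also reads the medium, so the two confused inputs must agree locally. Related constructions are the thickened complete graphs of Colin de Verdière [1986], the vector spaces with connected positive supports of van der Holst et al. [1995], the thick wiring of Kolmogorov and Barzdin [1967], and the sweepouts of Guth [2009]. We need connectivity and low conductance together, with constants independent of $n$.

## 3 Preliminaries

The coarse grid $\mathcal T^H$ consists of cubes $K$ of side $H$, where $1/H\in\mathbb N$. The **view** $K^k$ is $K$ together with the $k$ surrounding layers of elements in $\mathcal D$. We write

$$a_G(v,w)=\int_G\kappa\nabla v\cdot\nabla w,\qquad s_G(v,w)=\int_G\kappa\,vw,\qquad \|v\|_{V(G)}^2=a_G(v,v).$$

The subscript $G$ is omitted when $G=\mathcal D$. Gradients are taken element by element, and $\|v\|_V=\infty$ if $v$ is not piecewise $H^1$. The mean of $v$ over $G$ is $v_G$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

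Let $0=\lambda_1^K<\lambda_2^K\le\dots$ be the eigenvalues of the local spectral problem

$$a_K(\phi,v)=\lambda\,s_K(\phi,v)\quad\forall v\in H^1(K),\tag{2}$$

with $s_K$-orthonormal eigenfunctions $\phi_i$. For $0<\Lambda\le1$, the media with at most $L$ small eigenvalues per element form the class

$$\mathcal K(\eta,L,\Lambda)=\{\kappa:\ 1\le\kappa\le\eta,\ \ H^2\lambda^K_{L+1}\ge\Lambda\ \text{ for all }K\in\mathcal T^H\}.$$

By the min–max principle, they satisfy the same condition on the coarse neighborhoods of GMsFEM, with $2^dL$ in place of $L$. Continuity in $\kappa$ always refers to the $L_\infty$ norm. This is the weakest requirement among the $L_p$ norms.

## 4 Local–Global Solvers

### 4.1 Model Formulation

**Definition 4.1.** An **$(S,k)$-solver** on a class $\mathcal K$ consists of a code $z:\mathcal K\to\mathbb R^S$, whose entries we call **tokens**, and arbitrary decoders $F_K$. Its output is

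$$\widetilde u_\kappa|_K=F_K\big(\kappa|_{K^k},\,z(\kappa)\big)\in L_2(K),\qquad K\in\mathcal T^H.$$

The solver is **continuous** if $z$ is continuous. A continuous solver is **pooled** if there are continuous $\mathbb R^S$-valued maps $g_K$ such that, for each $\kappa\in\mathcal K$, the code $z(\kappa)$ is the only solution of

$$\sum_{K\in\mathcal T^H}g_K\big(\kappa|_{K^k},z\big)=0.\tag{3}$$

Computing power is unrestricted. A continuous code may be extracted from the exact solution, and the decoders need not be linear or continuous.

### 4.2 Examples

**Transolver.** Mesh points interact only through the weighted sums and normalizers that form the slices. Collect these sums over all layers in $z$. Each is a sum of local terms that depend on earlier sums, so (3) is a triangular system. With fine-cell averages of $\kappa$ as input and any random seed fixed, this is a pooled solver with $k=1$ and

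$$S=\text{layers}\times\text{slices}\times(\text{channels}+\text{heads}).$$

FNO fits the same form, with the retained Fourier coefficients as tokens.

**Offline hybrid.** Let continuous networks produce $M$ basis functions on each of the $N_c\le 8H^{-3}$ coarse neighborhoods in 3D, from the coefficient on that neighborhood. The coarse system $A_0z=f_0$ is assembled from element contributions. If $A_0$ is nonsingular on the class, the method is a pooled $(MN_c,1)$-solver.

**Online hybrid.** An enrichment step [Chung et al., 2015] computes or predicts one extra function per neighborhood from the current local solution, continuously in the data. It then solves a new coarse system. Suppose each step replaces the previous extra functions and all coarse systems are nonsingular. Then $T$ steps give a pooled solver with $k=T+1$ and $S\le(T+1)(M+1)N_c$.

## 5 Theoretical Guarantees

**Theorem 5.1 (lower bound).** *There are absolute constants $c_*,\Lambda_0\in(0,1)$ with the following property. Let $d=3$, let $k\ge0$ and $S\ge 1$, and suppose that*

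$$(k+1)H\le c_*,\qquad (k+1)^2\le c_*\eta,\qquad S\le c_*\,\frac{\eta^{3/2}}{H^3(k+1)^4}.$$

*(i) For every continuous $(S,k)$-solver on $\mathcal K(\eta,2,\Lambda_0)$, some $\kappa$ in this class satisfies*
$$\|u_\kappa-\widetilde u_\kappa\|_V\ge c_*\|u_\kappa\|_V.$$

*(ii) If the solver is pooled, some $\kappa$ in this class satisfies*
$$\|u_\kappa-\widetilde u_\kappa\|_{L_2}\ge\tfrac12\|u_\kappa\|_{L_2}.$$

The proof is in Appendices A and B.

**Theorem 5.2 (upper bounds).** *Let $0<\varepsilon\le\frac12$ and $k\ge C(\Lambda)\log\frac{\eta}{\varepsilon H}$. In each case below there is an $(S,k)$-solver whose relative energy and $L_2$ errors are at most $\varepsilon$ on the whole class.*

| | Dimension | Media | Solver | $S$ |
|---|---|---|---|---|
| (i) | 2 or 3 | all $1\le\kappa\le\eta$ (take $\Lambda=1$) | continuous, pooled | $\lceil\sqrt\eta\,\rceil^dH^{-d}$ |
| (ii) | 2 or 3 | $\mathcal K(\eta,L,\Lambda)$ | possibly discontinuous | $LH^{-d}$ |
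| (iii) | 2 | $\mathcal K(\eta,L,\Lambda)$ | continuous, pooled | $L^2H^{-2}$ |

The proof is in Appendices C and D. Cases (i) and (ii) adapt the localization arguments of Målqvist and Peterseim [2014] and Chung et al. [2018].

For logarithmic $k$ in the range of Theorem 5.1, case (i) matches the lower bound up to a factor $O(k^4)$. For $k=1$, apply case (i) on a grid refined by a logarithmic factor. This gives $S\le C\eta^{3/2}H^{-3}\log^3\frac{\eta}{\varepsilon H}$, so the lower bound is again sharp up to logarithms.

**Corollary 5.3.** *Let $d=3$, $H\le c$ and $\eta\ge C$. Under the assumptions of Section 4.2, a relative $L_2$ error below $\frac12$ on all of $\mathcal K(\eta,2,\Lambda_0)$ requires:*

- *$S\ge c\,\eta^{3/2}H^{-3}$ for Transolver;*
- *$M\ge c\,\eta^{3/2}$ for the offline hybrid;*
- *$M(T+1)^5\ge c\,\eta^{3/2}$ for the hybrid with $T\le c/H$ online steps.*

*Proof.* Insert the values of $S$ and $k$ into Theorem 5.1(ii). In the last case, if $(T+2)^2>c_*\eta$, the conclusion holds trivially. □

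## 6 Conclusion

We determined, up to logarithms, how many tokens a continuous solver with a logarithmic field of view needs for 3D high-contrast diffusion in the worst case. Even when two eigenvectors per element suffice, the answer is the size of a uniform grid of spacing $H/\sqrt\eta$. More training data, deeper local networks or a bounded number of online steps cannot change this exponent. A classical eigensolver escapes the bound because it chooses its eigenvectors discontinuously. In the plane no such choice is needed.

These results are asymptotic, with unoptimized constants, and concern the worst case. They do not contradict the experiments of Rudikov et al. [2026] and give no bound on average errors. For a randomized solver, the bad medium may depend on the seed. The optimal power of $k$ in 3D and of $L$ in 2D are not determined here.

## A A Sphere of Interwoven Networks

### A.1 Setup

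Let $\Omega=(0,1)^3$. All distances in this appendix are in the maximum norm. Sets and functions in $\Omega$ are continued in the vertical direction $x_3$ by repeated reflection. The two **doubles** of $\Omega$ are $(0,1)^2\times(0,2)$ and $(0,1)^2\times(-1,1)$.

Fix $n\ge1$. Put $m=\lceil(54n)^{1/3}\rceil$, $h=1/m$ and $h_j=64^{-j}h$, and choose $J$ with $2^J>n$. For $0\le j\le J$, a **cube of level $j$** is a closed cell of the uniform grid of spacing $h_j$ in $\overline\Omega$. Two cubes are **adjacent** if their levels differ by at most one, their interiors are disjoint, and their boundaries share a set of positive area.

**Wires.** Each cube of level $j$ has $2^j$ ordered **lanes**, and each lane has two **rods**, with signs $+$ and $-$. Every pair of rods in adjacent cubes has a **link**, which we assign to the finer cube, or to either one if the levels agree. Rods and links are called **wires**. The level and center of a wire are those of its cube.

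A cube of level $j$ has at most $50\cdot4^j$ wires. Greedy coloring gives an absolute constant $P$ such that $4^jP$ colors distinguish any two wires of level $j$ whose centers are within $200h_j$. Set

$$r_j=\frac{512^{-j}h}{10P},\qquad\text{so that}\qquad hr_j^2=\frac{h_j^3}{100P^2}.\tag{4}$$

**Tracks.** For each level $j$, each color of that level, and each midpoint $t$ of a level-$j$ grid interval of $[0,1]$, take a closed interval of length $4r_j$. We call it a **track** with label $t$. The tracks with labels in a given level-0 interval have total length at most

$$\sum_j64^j\cdot4^jP\cdot4r_j\le0.8h.$$

Place them disjointly in the interior of that interval, in nondecreasing order of their labels.

Let $\pi:[0,1]\to[0,1]$ be the nondecreasing piecewise linear function that equals the label on each track and fixes the level-0 grid points. Then $|\pi(t)-t|\le h$, and

$$|t-t'|\le4r_j\quad\Longrightarrow\quad|\pi(t)-\pi(t')|\le h_j.\tag{5}$$

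Indeed, otherwise a whole track of level $j$ would lie strictly between $t$ and $t'$. We also apply $\pi$ to points, coordinate by coordinate.

**Geometry.** A wire of level $j$ with center $(c_1,c_2,c_3)$ uses tracks of its own level and color.

For a rod, let $X$ and $Y$ be the midpoints of the tracks with labels $c_1$ and $c_2$. The rod is the box

$$[X-r_j,X+r_j]\times[Y-r_j,Y+r_j]\times\{t:|\pi(t)-c_3|\le h_j\}.$$

For a link between rods at $(X,Y)$ and $(X',Y')$, let $Z$ be the midpoint of the track with label $c_3$. The link is the closed $r_j$-neighborhood of the path

$$(X,Y,Z)\to(X',Y,Z)\to(X',Y',Z).$$

Thus a wire consists of one or two boxes of cross-section $2r_j\times2r_j$ and length between $2r_j$ and $4h$. The two end cubes of a link lie in its rods. The **sleeve** of a wire is its closed $r_j$-neighborhood in $\overline\Omega$.

**Lemma A.1 (separation).** *The sleeves of two distinct wires are disjoint, unless they are a link and one of its rods.*

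*Proof.* By (5), $\pi$ maps the sleeve of a rod to within $2h_j$ of its center. It maps the sleeve of a link into the box spanned by the centers of its rods, whose sides are at most $64h_j$.

If the sleeves of two rods meet, the rods share a track in $x_1$. If the sleeves of two links meet, the links share a track in $x_3$. In both cases the wires have the same level and color, and their centers are within $128h_j$. Hence they coincide.

Each point in the sleeve of a link has $x_2$ in the track of its first rod or $x_1$ in the track of its second rod. A rod whose sleeve contains that point therefore has the level $i$ and the color of one of these two rods. The centers are within $66h_i$, so it is that rod. □

### A.2 One Network for Each Sign Pattern

A **pattern** assigns a value in $\{-1,0,1\}$ to every lane, with at most $n$ zeros. A cube is **dead** if all its lanes have value zero. Let $\mathcal R_0$ be the set of cubes that contain a dead cube. Let $\mathcal R$ be the set of cubes that meet a cube of $\mathcal R_0$ of their own level. A **leaf** is a cube outside $\mathcal R$ that has level 0 or has its parent in $\mathcal R$.

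**Lemma A.2 (leaves).** *We have $|\mathcal R|\le27n$. The leaves tile $\Omega$, none is dead, and there are at most $Cm^3$ of them. The levels of two touching leaves differ by at most one.*

*Proof.* A dead cube of level $j$ uses $2^j$ zeros and contributes at most $j+1\le2^j$ cubes to $\mathcal R_0$. Hence $|\mathcal R_0|\le n$ and $|\mathcal R|\le27n$. Both sets are closed under taking parents and contain no cube of level $J$. This gives the second sentence.

Suppose a leaf $Q$ of level $i$ touches a leaf of level at least $i+2$. The level-$(i+1)$ ancestor of the latter lies in $\mathcal R$. So some cube of $\mathcal R_0$ of level $i+1$ is within $h_{i+1}<h_i$ of $Q$. Its parent meets $Q$, which gives $Q\in\mathcal R$, a contradiction. □

In each leaf, take the first lane with a nonzero value and choose the rod of that sign. Let $U$ be the union of the chosen rods and of the links between chosen rods of adjacent leaves.

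**Lemma A.3 (uniform connectivity).** *Let $G$ be $\Omega$ or one of its doubles, let $v\in H^1(G)$, and put $\mathcal E=\int_{U\cap G}|\nabla v|^2$. There is $\mu\in\mathbb R$ such that*

$$\int_{U\cap G}|v-\mu|^2\le C\mathcal E,\qquad \int_\Omega|v-\mu|^2\le C\mathcal E+Ch^2\int_\Omega|\nabla v|^2.$$

*Proof.* **Step 1: neighboring leaves.** Let $B$ be a box of cross-section $2r\times2r$ and length between $2r$ and $8h$. Let $B'\subset B$ be an axis-parallel cube of side at least $r/256$. Then

$$\int_B|v-v_B|^2\le Ch^2\int_B|\nabla v|^2,\qquad |v_{B'}-v_B|^2\le\frac{Ch}{r^2}\int_B|\nabla v|^2.\tag{6}$$

The first bound is Poincaré's inequality. For the second, enclose $B'$ in a cube $B''\subset B$ of side $2r$ and use Poincaré's inequality there. Both $v_{B''}$ and $v_B$ are averages of cross-sectional means, and any two such means differ by at most $(2h/r^2)^{1/2}\|\nabla v\|_{L_2(B)}$.

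Let $v^Q$ be the mean of $v$ over the chosen rod of a leaf $Q$, including the reflected leaves in $G$. Write $Q\sim Q'$ if two leaves share positive area. Their rods are joined by a chain of at most four boxes in $U$, and consecutive boxes share a cube as in (6). At a reflecting face, a rod and its mirror image form one box. Each leaf has boundedly many neighbors, so the chains have bounded overlap. By (4) and (6),

$$\sum_{Q\sim Q'}|Q|\,|v^Q-v^{Q'}|^2\le Ch^2\mathcal E.\tag{7}$$

**Step 2: a discrete Poincaré inequality.** Let $\bar v$ be the step function equal to $v^Q$ on $Q$. Let $\mu$ be a median of $\bar v$ on $G$, and put $y=\bar v-\mu$. A function $g\in BV(G)$ with median zero satisfies the Sobolev inequality $\|g\|_{L_{3/2}}\le C|Dg|(G)$. For $g=|y|^{1/3}y$ this gives

$$\|y\|_{L_2}^{4/3}\le C\sum_{Q\sim Q'}\Big(|Q|\,(y_Q^2+y_{Q'}^2)\Big)^{1/6}\Big(|Q|\,|y_Q-y_{Q'}|^2\Big)^{1/2}.$$

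There are at most $Cm^3$ terms. By Hölder's inequality with exponents $6,2,3$ and by (7), the right side is at most $C\|y\|_{L_2}^{1/3}\,h\mathcal E^{1/2}\,m$. Since $hm=1$,

$$\|\bar v-\mu\|_{L_2(G)}^2\le C\mathcal E.\tag{8}$$

A box $B$ of a wire assigned to a leaf $Q$ has $|B|\le C|Q|$ by (4). On $B$, write

$$v-\mu=(v-v_B)+(v_B-v^Q)+(v^Q-\mu).$$

Summing over the boxes of $U\cap G$ and using (6) and (8) proves the first claim.

**Step 3: the background.** Fix a cube $Q_0$ of level 0. Let $Q_0^*$ be the part of $\overline\Omega$ within $3h$ of its center. For every leaf $Q\subset Q_0$, spread the mass $|Q|$ uniformly over its chosen rod. This defines a measure $\nu$ on $Q_0^*$ of total mass $h^3$. We claim that every cube $B$ of side $r$ satisfies

$$\nu(B)\le Chr^2.\tag{9}$$

This is clear for $r>r_0$. Otherwise let $j\le J$ be the largest level with $r\le r_j$.

- If $B$ meets a rod of level $i\le j$, then $B\cap\overline\Omega$ lies in its sleeve. So there is at most one such rod, and it contributes at most $h_i^3r^2/(4r_i^2)\le Chr^2$.
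- Rods of higher level exist only if $j<J$, and then $r>r_{j+1}$. By (5), the leaves of those meeting $B$ lie in a cube of side $Ch_j$. They contribute at most $Ch_j^3\le Chr^2$.

The trace theorem of Adams [1973] states that $H^1(\mathbb R^3)$ embeds in $L_4(\nu')$, with an absolute constant, if $\nu'$ gives mass at most $r^2$ to every ball of radius $r$. After rescaling $Q_0^*$ to unit size and extending $v$, (9) yields

$$\int|v-v_{Q_0^*}|^2\,d\nu\le Ch^2\int_{Q_0^*}|\nabla v|^2.$$

By Jensen's inequality, the left side dominates $\int_{Q_0}|\bar v-v_{Q_0^*}|^2$. Apply Poincaré's inequality on $Q_0^*$ and sum over $Q_0$. This gives $\|v-\bar v\|_{L_2(\Omega)}^2\le Ch^2\int_\Omega|\nabla v|^2$. Together with (8), it proves the second claim. □

### A.3 A Continuous Family

**Proposition A.4 (interwoven networks).** *Let $\gamma=n^{2/3}$. There is a continuous map $\xi\mapsto w_\xi$ from $\mathbb S^n$ to $L_\infty(\Omega)$ with $0\le w_\xi\le1$ and the following properties, where $\langle v\rangle_\xi=\int_\Omega w_\xi v\big/\int_\Omega w_\xi$.*

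*(N1) $\int_\Omega w_\xi\ge c$.*

*(N2) If $G$ is $\Omega$ or one of its doubles, then $\int_Gw_\xi|v-\langle v\rangle_\xi|^2\le C\int_Gw_\xi|\nabla v|^2$ for all $v\in H^1(G)$.*

*(N3) $\int_\Omega|v-\langle v\rangle_\xi|^2\le C\int_\Omega(\gamma^{-1}+w_\xi)|\nabla v|^2$ for all $v\in H^1(\Omega)$.*

*(N4) There are Lipschitz functions $\zeta_\xi:\overline\Omega\to[0,1]$, vanishing on the four vertical faces, such that*
$$\zeta_\xi=1\ \text{ on }\{w_\xi>0\},\qquad \zeta_\xi\zeta_{-\xi}=0,\qquad \int_\Omega|\nabla\zeta_\xi|^2\le C\gamma.$$

*Proof.* Assign distinct real nodes to the lanes. Let $p_\xi$ be the polynomial of degree at most $n$ with coefficient vector $\xi$. It vanishes at no more than $n$ nodes. By compactness, there is $\delta>0$ such that, for every $\xi$, at most $n$ nodes satisfy $|p_\xi|\le\delta$.

For $0\le\tau\le\delta$, give a lane the value $\operatorname{sign}p_\xi$ if $|p_\xi|>\tau$ at its node, and the value zero otherwise. This is a pattern. Denote its sets by $\mathcal R_\tau$ and $U_\tau$, and define

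$$w_\xi=\frac1\delta\int_0^\delta\mathbf 1_{U_\tau}\,d\tau.$$

The patterns of $\xi$ and $\xi'$ agree outside a set of $\tau$ of measure at most $\sum_{\text{nodes}}|p_\xi-p_{\xi'}|$. Hence $w_\xi$ is continuous in $L_\infty$.

The sets $\mathcal R_\tau$ increase with $\tau$. At least $m^3-27n\ge m^3/2$ cubes of level 0 lie outside $\mathcal R_\delta$. They are leaves with the same chosen rod for every $\tau$. These rods have height at least $h$, so their union $U_*$ has $|U_*|\ge c$. This proves (N1).

Since $U_*\subset U_\tau$, the constant $\mu$ of Lemma A.3 satisfies $|\mu-v_{U_*}|^2\le C\mathcal E$. We may thus replace $\mu$ by $v_{U_*}$, which does not depend on $\tau$, and average both inequalities over $\tau$. By (N1),

$$|\langle v\rangle_\xi-v_{U_*}|^2\le C\int_\Omega w_\xi|v-v_{U_*}|^2.$$

This gives (N2) and (N3).

For (N4), let $\mathcal W_\xi$ be the set of wires used for at least one $\tau$. Every cube that is ever a leaf has level 0 or has its parent in $\mathcal R_\delta$, so there are at most $Cm^3$ such cubes. Let $n_Q$ be the number of lanes of $Q$ with value zero at $\tau=\delta$. As $\tau$ increases, the chosen lane of $Q$ changes at most $n_Q$ times. Hence $Q$ contributes at most $1+n_Q$ rods, and an adjacent pair contributes at most $1+n_Q+n_{Q'}$ links. Since $\sum n_Q\le n$, we obtain $|\mathcal W_\xi|\le Cm^3$.

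Let $\zeta_\xi$ be the maximum over $\mathcal W_\xi$ of the functions $(1-\operatorname{dist}(\cdot,\text{wire})/r_j)_+$. Each is supported in a sleeve and has Dirichlet integral at most $Ch$. Therefore $\int|\nabla\zeta_\xi|^2\le Cm^2\le C\gamma$. Sleeves avoid the vertical faces.

Every rod in $\mathcal W_\xi$ has the sign of $p_\xi$ at its node, and every link in $\mathcal W_\xi$ joins two such rods. The rods in $\mathcal W_{-\xi}$ have the opposite signs. Lemma A.1 gives $\zeta_\xi\zeta_{-\xi}=0$. □

## B Proof of the Lower Bound

### B.1 Setup

Let $\theta\in(0,1/8]$ be a small absolute constant, to be fixed at the end. The constants $c,C$ below do not depend on $\theta$. Put

$$p=5(k+1),\qquad n=\big\lfloor(\theta\eta/p^2)^{3/2}\big\rfloor,\qquad\gamma=n^{2/3},\qquad\sigma=\gamma p^2.$$

If $c_*$ is small enough in terms of $\theta$, the hypotheses of Theorem 5.1 give

$$n\ge1,\qquad pH\le\theta,\qquad\tfrac12\theta\eta\le\sigma\le\theta\eta,\qquad\theta\sigma\ge1,\qquad\frac{2S}{n+1}\le\frac{\theta}{8pH^3}.\tag{10}$$

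**Switches.** Starting at the bottom of $\mathcal D$, form $N=2\lfloor1/(2pH)\rfloor$ horizontal slabs of $p$ element layers each. Discard the $\lceil\theta/H\rceil$ layers next to each vertical face of $\mathcal D$. The rest of each slab splits into vertical stacks $\Sigma$ of $p$ elements, called **switches**. Their number is between $1/(8pH^3)$ and $1/(pH^3)$.

All other elements form the **frame**, which lies within $2\theta$ of $\partial\mathcal D$. From bottom to top, a switch consists of

$$k+1\ \text{solid elements},\quad\text{one inlet},\quad3k+1\ \text{core elements},\quad\text{one outlet},\quad k+1\ \text{solid elements}.$$

The middle $k+1$ core elements are called **blind**, because their views contain no inlet and no outlet. No view contains both an inlet and an outlet.

**Parameters.** Give each switch $n+1$ real nodes, all distinct across switches. For $y\in\mathbb S^{2S}$, let $y_\Sigma\in\mathbb R^{n+1}$ list the values at these nodes of the polynomial with coefficient vector $y$. At most $2S/(n+1)$ of the vectors $y_\Sigma$ vanish.

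By compactness, there is $\delta>0$ such that, for every $y$, at most $2S/(n+1)$ switches have $|y_\Sigma|<\delta$. We call these switches **faded**. By (10), they make up at most a fraction $\theta$ of all switches. Set

$$\xi_\Sigma=y_\Sigma/|y_\Sigma|,\qquad\kappa_\Sigma=\eta-(\eta-1)\min(1,|y_\Sigma|/\delta),$$

with $\xi_\Sigma$ arbitrary if $y_\Sigma=0$.

**Media.** Transfer $w_{\pm\xi_\Sigma}$ and $\zeta_{\pm\xi_\Sigma}$ to all elements of $\Sigma$ by scaling and repeated vertical reflection. Call the results $w_\pm$ and $\zeta_\pm$. For signs $\alpha,\beta$, let $\kappa_y^{\alpha\beta}=\theta\sigma$ on the frame. On a switch $\Sigma$, let

$$\kappa_y^{\alpha\beta}=\kappa_\Sigma+(\eta-\kappa_\Sigma)W,\qquad W=\begin{cases}1&\text{on solid elements},\\ w_\alpha&\text{on the inlet},\\ w_++w_-&\text{on core elements},\\ w_\beta&\text{on the outlet}.\end{cases}$$

By (N4), $0\le W\le1$, so $\max(1,\eta W)\le\kappa_y^{\alpha\beta}\le\eta$ on switches. The medium depends continuously on $y$, because the factor $\eta-\kappa_\Sigma$ vanishes where $\xi_\Sigma$ is undefined. Moreover,

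$$\kappa_{-y}^{-+}=\kappa_y^{+-}.\tag{11}$$

We call the medium **open** if $\alpha\ne\beta$ and **closed** if $\alpha=\beta$.

**Lemma B.1 (spectral condition).** *All these media belong to $\mathcal K(\eta,2,\Lambda_0)$ for an absolute $\Lambda_0\in(0,1)$.*

*Proof.* Let $K$ be a core element, and let $v$ have zero mean against both $w_+$ and $w_-$. By (N2) and (N3),

$$\int_K\rho\,v^2\le CH^2\int_K\rho\,|\nabla v|^2\qquad\text{for }\rho=1,\ w_+,\ w_-.$$

The coefficient is a nonnegative combination of these weights, so the min–max principle gives $H^2\lambda_3^K\ge c$. On inlets and outlets one constraint suffices. On all other elements the coefficient is constant. □

### B.2 Local and Global Estimates

Let $\langle v\rangle_K^\pm$ be the $w_\pm$-weighted mean of $v$ on an element $K$ of a switch. Let $\Delta_\Sigma v$ be the mean of $v$ over the top face of $\Sigma$ minus its mean over the bottom face. Let $\widehat v$ equal this bottom mean on each switch, and zero on the frame. Put

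$$\ell=\big(p/(\sigma H)\big)^{1/2}=(p\gamma H)^{-1/2}.$$

**Lemma B.2 (potential drops).** *Consider the medium $\kappa_y^{\alpha\beta}$. Let $v\in H_0^1(\mathcal D)$, and let $K$ be a core element of $\Sigma$. Then*

$$\big|\Delta_\Sigma v-\big(\langle v\rangle_K^\beta-\langle v\rangle_K^\alpha\big)\big|\le C\sqrt\theta\,\ell\,\|v\|_{V(\Sigma)},\tag{12}$$

$$\big|\langle v\rangle_K^+-\langle v\rangle_K^-\big|\le C\sqrt p\,\ell\,\|v\|_{V(K)},\tag{13}$$

$$\|v-\widehat v\|_{L_2}\le C\sqrt{\theta/\sigma}\,\|v\|_V,\qquad\|\widehat v\|_{L_2}^2\le\frac1{\sigma\ell^2}\sum_\Sigma|\Delta_\Sigma v|^2.\tag{14}$$

*Proof.* Say that an element of $\Sigma$ *carries* the sign $\pm$ if $\kappa\ge\eta w_\pm$ on it. All elements below the outlet carry $\alpha$, and all elements above the inlet carry $\beta$.

Suppose two consecutive elements carry a common sign. By (N1) and (N2), their means for that sign differ by at most $C(\eta H)^{-1/2}$ times the energy norm of $v$ on their union. On a solid element, the trace inequality gives the same bound between a weighted mean and a face mean. Summing along the stack, we get

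$$\big|\langle v\rangle_{K'}^\alpha-(\text{bottom mean})\big|\le C\Big(\frac p{\eta H}\Big)^{1/2}\|v\|_{V(\Sigma)}\le C\sqrt\theta\,\ell\,\|v\|_{V(\Sigma)}\tag{15}$$

for every $K'$ below the outlet. The same holds for $\beta$, the top mean and every $K'$ above the inlet. This proves (12).

If $K'$ carries a sign, then (N3) and $\gamma\le\eta$ give, for that sign,

$$\|v-\langle v\rangle_{K'}^\pm\|_{L_2(K')}\le CH\gamma^{-1/2}\|v\|_{V(K')}.\tag{16}$$

A core element carries both signs, which gives (13).

Choose the core element of least energy in (12) and (13). This shows that $|\Delta_\Sigma v|\le C\ell\|v\|_{V(\Sigma)}$. Now note that

$$H\gamma^{-1/2}=|\Sigma|^{1/2}\ell=pH\sigma^{-1/2}.$$

Hence (15) and (16) yield $\|v-\widehat v\|_{L_2(\Sigma)}\le CpH\sigma^{-1/2}\|v\|_{V(\Sigma)}$. On the frame, Friedrichs' inequality bounds the $L_2$ norm of $v$ by $C\theta(\theta\sigma)^{-1/2}\|v\|_V$. Since $pH\le\theta$, the first part of (14) follows.

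The drops $\Delta_\Sigma v$ telescope along each column of switches, starting from zero on $\partial\mathcal D$. Therefore $\|\widehat v\|_{L_2}^2\le H^2N\sum_\Sigma|\Delta_\Sigma v|^2$. Finally, $H^2N\le H/p=1/(\sigma\ell^2)$. □

**Lemma B.3 (open and closed media).** *For a closed medium, $\|u_\kappa\|_{L_2}\le C\theta/\sigma$. For an open medium, $\|u_\kappa\|_{L_2}\ge\|u_\kappa\|_V^2\ge c/\sigma$.*

*Proof.* In both cases, $\|u_\kappa\|_V^2=\int u_\kappa\le\|u_\kappa\|_{L_2}$. If $\alpha=\beta$, then (12) and (14) give $\|v\|_{L_2}\le C\sqrt{\theta/\sigma}\|v\|_V$. Taking $v=u_\kappa$ proves the first claim.

For $\alpha\ne\beta$ we build a test function. In each slab, define three piecewise linear functions of $x_3$:

- $t$ is 0 below the inlets, 1 above the outlets, and affine in between;
- $\chi_1$ rises from 0 to 1 across the inlet layer and is constant elsewhere;
- $\chi_2$ falls from 1 to 0 across the outlet layer and is constant elsewhere.

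Put $\Psi=t$ on the frame and on faded switches. On the other switches put

$$\Psi=t+(1-t)\chi_1\zeta_\beta-t\chi_2\zeta_\alpha.$$

By (N4), $\Psi$ is Lipschitz on the slab and takes values in $[0,1]$. It equals 0 at the bottom and 1 at the top.

On a switch that is not faded, $\Psi\in\{0,1\}$ wherever $\kappa>1$. Its energy there is thus at most $CpH\gamma=C\sigma H/p$. On a faded switch, its energy is at most $C\eta H/p\le C\sigma H/(\theta p)$. At most a fraction $\theta$ of the switches are faded, so the total over all switches is at most $C\sigma/(pH)^2$.

On the $i$-th slab, define

$$\Psi_*=\begin{cases}pH\,(i-1+\Psi),&i\le N/2,\\ pH\,(N-i+1-\Psi),&i>N/2,\end{cases}$$

and let $\Psi_*=0$ above the slabs. Multiply $\Psi_*$ by a cutoff in $(x_1,x_2)$ that equals 1 over the switches, vanishes on the vertical faces of $\mathcal D$, and has gradient at most $C/\theta$.

The product $v$ lies in $H_0^1(\mathcal D)$ and satisfies $\int v\ge c$. Its energy on the switches is at most $C\sigma$. The frame has volume at most $C\theta$, so the energy there is at most $\theta\sigma\cdot C\theta^{-2}\cdot C\theta=C\sigma$. Hence $\|u_\kappa\|_V\ge\int v/\|v\|_V\ge c\sigma^{-1/2}$. □

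### B.3 Proof of Theorem 5.1

The Borsuk–Ulam theorem states that every continuous map $\mathbb S^{2S}\to\mathbb R^{2S}$ takes the same value at some pair of antipodal points.

**Part (i).** Apply it to $y\mapsto(z(\kappa_y^{-+}),0)$. By (11), there is $y$ such that the open media $\kappa_y^{-+}$ and $\kappa_y^{+-}$ have the same code. Let $u_1,u_2$ be their solutions and $\widetilde u_1,\widetilde u_2$ the outputs. Define

$$E^2=\|u_1\|_V^2+\|u_2\|_V^2,\qquad e^2=\|u_1-\widetilde u_1\|_V^2+\|u_2-\widetilde u_2\|_V^2,$$

where each norm uses its own medium. We may assume $e<\infty$. Let $E_\Sigma$ and $e_\Sigma$ be the same quantities on a switch $\Sigma$.

The two media agree on the view of every blind element, so $\widetilde u_1=\widetilde u_2$ on those elements. Each switch has $p/5$ blind elements. One of them, $K$, therefore satisfies

$$\|u_1-u_2\|_{V(K)}\le Cp^{-1/2}e_\Sigma.$$

Apply (12) to $u_1$ with $(\alpha,\beta)=(-,+)$ and to $u_2$ with $(\alpha,\beta)=(+,-)$, and add. Then apply (13) to $u_1-u_2$. This gives

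$$|\Delta_\Sigma(u_1+u_2)|\le\big|\langle u_1-u_2\rangle_K^+-\langle u_1-u_2\rangle_K^-\big|+C\sqrt\theta\,\ell E_\Sigma\le C\ell\big(e_\Sigma+\sqrt\theta E_\Sigma\big).$$

By (14),

$$E^2=\int(u_1+u_2)\le\|\widehat u_1+\widehat u_2\|_{L_2}+C\sqrt{\theta/\sigma}\,E\le C\sigma^{-1/2}\big(e+\sqrt\theta E\big).$$

Lemma B.3 gives $E\ge c\sigma^{-1/2}$, so $E\le C(e+\sqrt\theta E)$. For small $\theta$ this implies $e\ge cE$. Hence one of the two relative errors is at least $c$.

**Part (ii).** We use a cut-and-paste argument of the kind familiar from communication complexity; see Abelson [1980] for real-valued messages. Let $\mathcal A$ be the set of elements whose views contain an inlet, and let $\mathcal B$ be its complement. For fixed $y$, the medium $\kappa_y^{\alpha\beta}$ depends only on $\alpha$ on the views of $\mathcal A$, and only on $\beta$ on the views of $\mathcal B$. Thus (3) reads

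$$G_{\mathcal A}^\alpha(y,z)+G_{\mathcal B}^\beta(y,z)=0,$$

where the two terms are the partial sums over $\mathcal A$ and $\mathcal B$.

Apply Borsuk–Ulam to the map

$$y\mapsto\Big(z(\kappa_y^{-+}),\ G_{\mathcal A}^-\big(y,z(\kappa_y^{-+})\big)\Big).$$

By (11), we obtain $y$ for which the two open media have a common code $z$, and $G_{\mathcal A}^-(y,z)=G_{\mathcal A}^+(y,z)$. Their two equations then give $G_{\mathcal B}^+(y,z)=G_{\mathcal B}^-(y,z)$. So $z$ solves (3) for all four media. By uniqueness, all four have code $z$.

Consequently, the output $\widetilde u^{-+}$ equals $\widetilde u^{--}$ on $\mathcal A$ and $\widetilde u^{++}$ on $\mathcal B$. If all three relative $L_2$ errors were below $\frac12$, Lemma B.3 would give

$$\frac c{2\sigma}\le\|\widetilde u^{-+}\|_{L_2}\le\|\widetilde u^{--}\|_{L_2}+\|\widetilde u^{++}\|_{L_2}\le\frac{3C\theta}\sigma.$$

This is false for small $\theta$. Fixing $\theta$ and then $c_*$ completes the proof. □

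**Remark B.4 (resolution).** The tracks can be placed at rational positions. All media in the proof are then piecewise constant on one Cartesian fine grid, which depends only on $\eta$, $H$ and $k$. The theorem therefore applies to solvers that resolve the coefficient exactly.

## C Continuous Spanning Sets in the Plane

The nodal argument below is of the type used to bound eigenvalue multiplicities on surfaces [Cheng, 1976]. Let $K$ be a square, and parametrize $\partial K$ by $\mathbb R/2\pi\mathbb Z$ proportionally to arc length.

**Lemma C.1 (boundary moments).** *Let $\phi\ne0$ be an eigenfunction of (2) with eigenvalue $\lambda<\lambda_{l+1}$. Then its trace is not orthogonal to all trigonometric polynomials of degree less than $l$.*

*Proof.* By reflection and the De Giorgi–Nash theorem, $\phi$ is continuous on $\overline K$. Its restriction to any component of $\{\phi\ne0\}\subset\overline K$, extended by zero, lies in $H^1(K)$ and has Rayleigh quotient $\lambda$. By the min–max principle, there are at most $l$ components.

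The trace of $\phi$ is nonzero. Otherwise its extension by zero would solve $-\nabla\cdot(\kappa\nabla\phi)=\lambda\kappa\phi$ in the plane, with $\kappa=1$ outside $K$. This is impossible, because planar uniformly elliptic equations with bounded measurable coefficients have the unique continuation property [Alessandrini, 2012].

Suppose the trace is orthogonal to all these polynomials. By the Sturm–Hurwitz theorem, it takes alternating signs at $2l$ points in cyclic order. List the components that contain these points. Consecutive entries differ. No subsequence $A,B,A,B$ with $A\ne B$ occurs, since the corresponding paths in $\overline K$ would cross. Such a sequence on at most $l$ symbols has length at most $2l-1$ [Davenport and Schinzel, 1965], a contradiction. □

**Proposition C.2 (spanning set).** *There are $L^2$ functions $\psi_j\in H^1(K)$, depending continuously on $\kappa|_K$, whose span is exactly $W_L=\operatorname{span}\{\phi_i:\lambda_i<\lambda_{L+1}\}$.*

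*Proof.* For $1\le l\le L$, let $e$ run through a basis of the trigonometric polynomials of degree less than $l$. Set

$$\psi_{l,e}=\sum_i(\lambda_{l+1}-\lambda_i)_+\Big(\int_{\partial K}e\,\phi_i\Big)\phi_i\in W_l.$$

There are $\sum_{l\le L}(2l-1)=L^2$ such functions, and they do not depend on the choice of eigenfunctions. They are continuous in $\kappa$, because the eigenvalues are continuous and the spectral projector of each isolated cluster is continuous as a map $L_2\to H^1$.

We prove the spanning property by induction, starting from $W_0=\{0\}$. If $\lambda_l=\lambda_{l+1}$, then $W_l=W_{l-1}$. Otherwise $W_l$ is the direct sum of $W_{l-1}$ and the eigenspace of $\lambda_l$. By Lemma C.1, no nonzero element of that eigenspace is $s_K$-orthogonal to all $\psi_{l,e}$. So their projections span it. □

## D Proof of the Upper Bounds

### D.1 Setup

In each case we construct a symmetric positive semidefinite form $q_K$ on $L_2(K)$, determined by $\kappa|_K$, such that

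$$q_K(v,v)\le H^{-2}s_K(v,v)\le\tfrac2\Lambda\big(a_K(v,v)+q_K(v,v)\big)\qquad\forall v\in H^1(K).\tag{17}$$

We also construct a linear map $R_K:L_2(K)\to\mathbb R^M$ and functions $\varphi_{K,j}$, determined by $\kappa|_K$, with

$$q_K(v,w)=\sum_{j=1}^M(R_Kv)_j\,s_K(\varphi_{K,j},w).\tag{18}$$

**Case (i).** Split $K$ into $M=\lceil\sqrt\eta\,\rceil^d$ equal cubes. Let $\Pi$ be the $s_K$-orthogonal projector onto piecewise constants, and put $q_K(v,w)=H^{-2}s_K(\Pi v,w)$. Poincaré's inequality and $1\le\kappa\le\eta$ give

$$s_K(v-\Pi v,v-\Pi v)\le H^2a_K(v,v),$$

which proves (17). Let $R_Kv$ list the weighted means on the small cubes. All these objects are continuous in $\kappa$.

**Case (ii).** Let $\Gamma$ multiply each $\phi_i$ by $(\Lambda/2-H^2\lambda_i)_+$, and put $q_K(v,w)=H^{-2}s_K(\Gamma v,w)$. Expanding in eigenfunctions gives (17). Fix any rule for choosing the eigenfunctions, and let $R_Kv$ list the first $L$ coefficients of $v$. Then (18) holds with $M=L$.

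**Case (iii).** Use the same $q_K$, which is continuous in $\kappa$. Take $\varphi_{K,j}=H^{-2}\Gamma\psi_j$, with $\psi_j$ from Proposition C.2, so that $M=L^2$. We need a continuous choice of $R_K$ satisfying

$$\sum_j(R_Kv)_j\,\Gamma\psi_j=\Gamma v.\tag{19}$$

Given an admissible coefficient, choose a number in $(\Lambda/(2H^2),\Lambda/H^2)$ outside its spectrum. For nearby admissible coefficients, the spectral projector $\Pi$ below that number is continuous and has constant rank. The functions $\Pi\psi_j$ span its range.

The minimum-norm solution of $\sum_jc_j\Pi\psi_j=\Pi v$ is therefore linear in $v$ and continuous in $\kappa$. Since $\Gamma=\Gamma\Pi$, it satisfies (19). Convex combinations preserve (19), so a partition of unity on the metric space of admissible $\kappa|_K$ gives a global continuous choice.

### D.2 Local and Global Estimates

Put $q=\sum_Kq_K$ and $b=a+q$. By (17), $b$ defines a Hilbert norm on piecewise $H^1$ functions. For $v\in H_0^1(\mathcal D)$, let $\mathcal Pv$ be the function that equals, on each $K$, the $b$-orthogonal projection of $v$ onto $H_0^1(K^k)$.

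**Lemma D.1 (localization).** *There is $\vartheta=\vartheta(\Lambda)<1$ such that*

$$\|v-\mathcal Pv\|_b\le\delta_k\|v\|_b,\qquad\delta_k^2=(2k+1)^d\vartheta^k.$$

*Proof.* Fix $K$, and let $e$ be $v$ minus its projection onto $H_0^1(K^k)$. Put $B_j=b_{K^j}(e,e)$. Orthogonality gives $B_k\le b_{K^k}(v,v)$.

For $j<k$, take a cutoff $0\le\chi\le1$ that equals 1 on $K^j$, vanishes outside $K^{j+1}$, and has $|\nabla\chi|\le1/H$. Then $b(e,\chi e)=0$. On the ring $K^{j+1}\setminus K^j$, (17) bounds the $b$-norm of $\chi e$ by $C(\Lambda)$ times that of $e$. Hence

$$B_j\le C(\Lambda)(B_{j+1}-B_j),$$

and so $B_0\le\vartheta^kB_k$. Sum over $K$. □

*Proof of Theorem 5.2.* Let $z=(z_K)$ have $S=MH^{-d}$ entries. Define $F_K(\kappa,z)$ as the restriction to $K$ of the function $v\in H_0^1(K^k)$ that solves

$$b(v,w)=\int w+\sum_{K'\subset K^k}\sum_jz_{K',j}\,s_{K'}(\varphi_{K',j},w)\qquad\forall w\in H_0^1(K^k).$$

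Define the code by the square linear system

$$z_K-R_KF_K(\kappa,z)=0,\qquad K\in\mathcal T^H.\tag{20}$$

This system has the form (3).

For a piecewise $H^1$ function $v$, define $\Phi v\in H_0^1(\mathcal D)$ by

$$b(\Phi v,w)=\int w+q(v,w)\qquad\forall w\in H_0^1(\mathcal D).$$

Then $\Phi u_\kappa=u_\kappa$. By (18), the solutions of (20) correspond one-to-one to the fixed points of $\mathcal P\Phi$, and the fixed point is the output.

Let $\mu=\eta/H^2$. On $H_0^1(\mathcal D)$ we have $q(w,w)\le\mu\,a(w,w)$. So the Lipschitz constant of $\Phi$ in the $b$-norm is at most

$$\Big(\frac\mu{1+\mu}\Big)^{1/2}\le1-\frac1{4\mu}.$$

If $\delta_k\le1/(8\mu)$, then $\mathcal P\Phi$ is a contraction with factor at most $1-1/(8\mu)$. Thus (20) has a unique solution. In cases (i) and (iii) its coefficients are continuous in $\kappa$, so the solver is continuous and pooled. Moreover,

$$\|u_\kappa-\widetilde u_\kappa\|_b\le8\mu\,\|u_\kappa-\mathcal Pu_\kappa\|_b\le12\,\mu^{3/2}\delta_k\,\|u_\kappa\|_V.$$

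By (17), the $b$-norm controls both the energy norm and the $L_2$ norm. Testing (1) with a fixed bump function gives $\|u_\kappa\|_V\ge c\eta^{-1/2}$, and hence

$$\|u_\kappa\|_{L_2}\ge\|u_\kappa\|_V^2\ge c\eta^{-1/2}\|u_\kappa\|_V.$$

Both relative errors are therefore at most $C(\Lambda)\mu^2\delta_k$. For $k\ge C(\Lambda)\log\frac\eta{\varepsilon H}$, this is at most $\varepsilon$, and the condition $\delta_k\le1/(8\mu)$ holds. □
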